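# How Many Checkpoints Does Rolling Conformal Prediction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling conformal prediction (Cheng, Liang and Barber, 2026) compares a candidate point with each of $n$ observations, using the model that was current when that observation arrived, and counts the outcomes. It consults $n$ checkpoints and guarantees coverage $1-2\alpha$. We introduce *search-CP*, which replaces the count by a binary search through the same comparisons. For exchangeable data it has coverage $1-\alpha$, for every learner and every fixed set of saved checkpoints, with no retraining or randomization.

For i.i.d. data, we then ask how closely a method based on the saved scores can approximate the oracle prediction set of the final model. We find the minimax error, up to constants, for every set of checkpoints and every stability profile, and show that search-CP attains it. If the oracle set moves by $\varepsilon\sqrt k$ during the last $k$ updates, the best error from $L$ checkpoints is of order $n^{-1/2}+\varepsilon^{\gamma_L}$, where $\gamma_L=\frac12,\frac35,\frac7{11},\ldots\to\frac23$. Thus $\log_2\log n$ checkpoints are as good as all $n$, and in general this many are needed. By contrast, counting with all $n$ checkpoints cannot improve on the rate for one.

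## 1 Introduction

Large models are often trained in a single pass, so that each observation is fresh for every model that precedes it. Cheng, Liang and Barber (2026) turned this fact into a distribution-free method, rolling conformal prediction (rolling-CP), which needs no holdout set and no assumption on the learner.

Rolling-CP evaluates every intermediate model at every candidate point, whereas a real training run saves only a few checkpoints. At the other extreme, split conformal prediction uses one checkpoint. It must choose between a recent model with few calibration points and an old model with many.

This raises a question: *How accurately can the final model of a training run be calibrated from a given set of checkpoints, and how many checkpoints are enough?* We answer it with matching upper and lower bounds. The method that attains them also removes the factor of two from the coverage guarantee.

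### 1.1 Setting and background

Let $Z_1,\dots,Z_n$ be the training stream and $Z_{n+1}$ the test point, all in a standard Borel space $\mathcal Z$. Put $N=n+1$. For $i\in[N]$, let $s_i(\cdot)=s_i(\cdot\,;Z_{<i})$ be a real-valued score trained in any way on $Z_1,\dots,Z_{i-1}$, with large values indicating unusual points. The final model is $s_N$. Randomized learners are covered by conditioning on the seed.

It will be convenient to count backward from the test point:
$$W_k=Z_{N+1-k},\qquad s^{(k)}=s_{N+1-k}.$$
We call $s^{(k)}$ the checkpoint at *lag* $k$. It is trained on $W_{k+1},\dots,W_N$ and has not seen $W_1,\dots,W_k$. The test point is $W_1$, and the final model is $s^{(1)}$.

**Background: rolling conformal prediction.** Define the comparisons
$$a_i(z)=\mathbf 1\{s_i(z)>s_i(Z_i)\},\qquad i\in[n].$$
Rolling-CP returns the set
$$\textbf{Rolling-CP:}\qquad \Big\{z:\ 1+\sum_{i=1}^n\big(1-a_i(z)\big)>\alpha N\Big\}.$$
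Cheng et al. prove that its coverage is at least $1-2\alpha$ under exchangeability, and that the factor of two is sharp.

### 1.2 The search conformal prediction method

Under a fixed score, the rank of a candidate can be found by counting the points above it or by locating it in a search tree. When the score changes over time, the two procedures give different answers. We use the second. Let
$$b_i=\sum_{j=i+1}^n a_i(Z_j)$$
be the number of later training points that exceed $Z_i$ under $s_i$. Set $R_N(z)=1$, and for $i=n,\dots,1$ let
$$R_i(z)=R_{i+1}(z)+\mathbf 1\{b_i+a_i(z)<R_{i+1}(z)\}.\tag{1}$$
The prediction set is
$$\textbf{Search-CP:}\qquad \mathcal C_n=\{z:\ R_1(z)>\alpha N\}.\tag{2}$$

To interpret (1), insert $Z_n,Z_{n-1},\dots,Z_1$ into a list one at a time, placing $Z_i$ after exactly $b_i$ of the points already there. Just before $Z_i$ is inserted, the candidate occupies gap number $R_{i+1}(z)$. If $Z_i$ lands in another gap, their order is already settled. If it lands in the same gap, meaning $b_i+1=R_{i+1}(z)$, we *query* $a_i(z)$ to settle it. This is a binary search tree with the newest observation at the root. For a fixed score without ties, $R_1(z)/N$ is the usual conformal p-value.

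**Using fewer checkpoints.** A *schedule* is a fixed nonempty set $S\subseteq[N]$ of saved lags. Write
$$M=\max S,\qquad k^+=\min\{l\in S:\ l\ge k\}\quad\text{for }k\le M.$$
Given also a *freezing lag* $m\in[M]$, we apply (1)–(2) to the stream $W_M,\dots,W_2$, with $M$ in place of $N$. At lag $k$ we use the score $s^{((k\vee m)^+)}$. This is the newest saved checkpoint that has not seen $W_k$, except that updates stop at lag $m$. The basic method has $S=[N]$ and $m=1$, and $|S|=1$ gives split conformal prediction.

**Organization and preview of main results.** Section 1.3 describes two schedules, and Section 1.4 reviews earlier work. Section 2 proves that
$$\mathbb P(Z_{n+1}\in\mathcal C_n)\ge1-\alpha$$
under exchangeability. Section 3 determines the minimax accuracy for every schedule and then optimizes over schedules. Section 4 discusses limitations. The longer proofs are in the Appendix.

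### 1.3 Examples of checkpoint schedules

Call $S$ *geometric* if it consists of the lag $1$ and exactly one lag from each interval $(2^j,2^{j+1}]$ with $1\le2^j<M$.

**Example 1 (A run of known length).** Save the lags $1,2,4,8,\dots$. Each checkpoint is evaluated only on the points it has not seen, so calibration takes fewer than $2N$ score evaluations. Each candidate takes at most $1+\log_2N$ more.

**Example 2 (An open-ended stream).** Let $2^{v(i)}$ be the largest power of two dividing $i$. Keep the model trained on $i\ge1$ points for as long as $n-i<2^{v(i)+1}$. A model whose lag lies in $(2^j,2^{j+1}]$ is then kept exactly when $2^j$ divides $i$, so the schedule is geometric at every time. If the kept models score each point on arrival, the raw data need not be stored.

### 1.4 Related work

Our starting point is the analysis of Cheng et al. (2026). In their Appendix A.2 they show that the ranks of $Z_i$ among $Z_i,\dots,Z_{n+1}$ under $s_i$ are independent and uniform. Their convex-order theorem compares rolling-CP with a uniform variable built by a comonotone coupling. Recursion (1) carries out that coupling on the observed ranks, which turns a proof device into a method. Combinatorially, it decodes one entry of a permutation from its Lehmer code (see Knuth, 1998). Exact tolerance regions built from changing orderings go back to Tukey (1947) and Fraser (1951). There the next observation revealed is selected by its rank, whereas here it is dictated by the stream.

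Full conformal prediction, its extension to order-dependent algorithms, and the jackknife+ all require refitting (Vovk et al., 2005; Barber et al., 2021, 2023). A random threshold removes the factor of two from statistics such as the rolling one (Wang, 2024; see Gasparin, 2026, for the jackknife+), but the added noise does not vanish as $n$ grows.

Among sequential methods, Gibbs and Candès (2021) control the long-run error frequency, and Liang, Ren and Chen (2026) bound training-conditional regret for stable online learners. Scharfstein and Kuchibhotla (2026) obtain time-uniform coverage by freezing the score over geometric epochs, so that each reported set uses one checkpoint. Bashari et al. (2025) transport scores from a small real sample to a large synthetic one, with coverage that is approximately nominal when the two distributions are close.

Our error analysis uses a telescoping sum, as in multilevel Monte Carlo (Giles, 2008) and prediction-powered inference (Angelopoulos et al., 2023). The optimal schedules resemble the grids of size $\log\log n$ used for batched bandits (Perchet et al., 2016; Gao et al., 2019).

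## 2 Coverage under exchangeability

This section makes no assumption on the learner.

### 2.1 Marginal coverage guarantee

**Theorem 1 (Exact coverage).** *Let $Z_1,\dots,Z_N$ be exchangeable and let $\alpha\in(0,1)$. For any score functions, the set (2) satisfies*
$$\mathbb P(Z_{n+1}\in\mathcal C_n)\ge1-\alpha.$$
*If $s_i(Z_j)\ne s_i(Z_i)$ almost surely for all $i<j\le N$, then $R_1(Z_{n+1})$ is exactly uniform on $[N]$. In that case, the search for $Z_{n+1}$ makes at most $2\log N$ queries in expectation.*

Applying the theorem conditionally on $W_{M+1},\dots,W_N$ gives the same guarantee for every schedule and freezing lag, with $M$ in place of $N$. The proof rests on an elementary lemma.

**Lemma 1.** *For positive integers $r,x$, let $\iota_r(x)=x+\mathbf 1\{r\le x\}$.*

1. *$\iota_r(x)$ is increasing in $x$ and nonincreasing in $r$.*
2. *If $r\sim\mathsf{Unif}([k])$ and $x\sim\mathsf{Unif}([k-1])$ are independent, then $\iota_r(x)\sim\mathsf{Unif}([k])$.*
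3. *For an integer $K\ge0$, we have $\iota_r(x)\le K$ if and only if $x\le K-\mathbf 1\{r\le K\}$.*

**Proof.** The number $\iota_r(x)$ is the $x$-th positive integer other than $r$, which gives part 1. In part 2 it is therefore uniform on $[k]\setminus\{r\}$ given $r$. For part 3, the set $[K]\setminus\{r\}$ has $K-\mathbf 1\{r\le K\}$ elements. ∎

**Proof of Theorem 1.** By exchangeability, it suffices to take $Z_i=z_{\pi(i)}$, where $z_1,\dots,z_N$ are fixed and $\pi$ is a uniform permutation. Write $R_i=R_i(Z_N)$ and
$$r_i=1+b_i+a_i(Z_N)=1+\#\{j>i:\ s_i(Z_j)>s_i(Z_i)\}.$$
Then (1) reads $R_i=\iota_{r_i}(R_{i+1})$.

Let $\tilde r_i\ge r_i$ be the rank from the top of $Z_i$ among $Z_i,\dots,Z_N$ under $s_i$, with ties broken by the labels $\pi(j)$. The values $\pi(1),\dots,\pi(i-1)$ determine both $s_i$ and the remaining labels. Together with $\tilde r_i$, they therefore determine $\pi(i)$. Hence $\pi\mapsto(\tilde r_1,\dots,\tilde r_n)$ is a bijection onto $[N]\times[N-1]\times\dots\times[2]$, and the $\tilde r_i$ are independent and uniform.

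Define $\tilde R_N=1$ and $\tilde R_i=\iota_{\tilde r_i}(\tilde R_{i+1})$. Since $\tilde R_{i+1}$ depends only on $\tilde r_{i+1},\dots,\tilde r_n$, Lemma 1 and backward induction give $\tilde R_1\sim\mathsf{Unif}([N])$ and $R_1\ge\tilde R_1$. This proves the coverage bound.

Without ties, $r_i=\tilde r_i$ and $R_1=\tilde R_1$. A query at step $i$ requires $r_i\in\{R_{i+1},R_{i+1}+1\}$, which has probability $2/(N+1-i)$ by independence. These probabilities sum to at most $2\log N$. ∎

### 2.2 The role of the ranks $b_i$

One might hope to obtain the same guarantee from the candidate's comparisons alone. Call a method a *comparison rule* if it excludes $z$ with probability $\phi_n(a_1(z),\dots,a_n(z))$ for a fixed function $\phi_n$. This includes rolling-CP with any fixed burn-in or weights, and with an independent random threshold. The next result shows that every consistent rule of this kind pays the factor of two.

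**Proposition 1 (Comparison rules lose a factor of two).** *Let $\alpha<1/2$, and let the data be i.i.d. $\mathsf{Unif}(0,1)$. Suppose that a sequence of comparison rules satisfies $\mathbb P(Z_{n+1}\in\mathcal C_n\triangle[\alpha,1])\to0$ for the fixed score $s_i(z)=-z$. Then*
$$\liminf_{n\to\infty}\ \sup_{s_1,\dots,s_n}\mathbb P(Z_{n+1}\notin\mathcal C_n)\ge2\alpha.$$

## 3 Accuracy under stability conditions

From now on, the data are i.i.d. from $P$ and $\alpha\le1/2$. We assume that each score of a fresh point has a continuous distribution, conditionally on the data used to train that score.

The *oracle set* at lag $k$ is $O_k=\{z:s^{(k)}(z)\le q_k\}$, where the quantile $q_k$ makes $P(O_k)=1-\alpha$. In the spirit of Lei et al. (2018), we measure accuracy against the oracle set of the final model:
$$\mathrm{Err}(\mathcal C_n)=\mathbb P(Z_{n+1}\in\mathcal C_n\triangle O_1).$$
This also controls training-conditional coverage, since $\mathbb E|P(\mathcal C_n)-(1-\alpha)|\le\mathrm{Err}(\mathcal C_n)$.

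**Assumption 1 (Stability profile).** *For given numbers $0\le\nu_1\le\dots\le\nu_N\le1$,*
$$\mathbb E\,P(O_k\triangle O_l)\le\nu_k\qquad\text{for all }l\le k\le N.$$

Thus $\nu_k$ bounds the movement of the oracle set from lag $k$ onward. Every learner has such a profile, and convergence is not required.

### 3.1 Tracking the final model

**Theorem 2 (Error of search-CP).** *Under Assumption 1, search-CP with schedule $S=\{k_1<\dots<k_L=M\}$ satisfies the following bounds.*

*(a) For any freezing lag $m\in[M]$,*
$$\mathrm{Err}\le\nu_{m^+}+2\sqrt V+\frac4m,\qquad\text{where}\quad V=\frac{\alpha(1-\alpha)}M+\sum_{k=m+1}^M\frac{\nu_{k^+}}{k(k-1)}.$$

*(b) For $m=1$,*
$$\mathrm{Err}\le\nu_{k_1}+\sum_{j=1}^{L-1}\min\Big\{\nu_{k_{j+1}},\sqrt{\nu_{k_{j+1}}/k_j}\Big\}+\frac2{\sqrt M}.$$

With one checkpoint, part (b) is the tradeoff $\nu_k+2k^{-1/2}$ of split conformal prediction. With several, the first term comes from the newest checkpoint and the last from the oldest. The middle terms are the cost of carrying the calibration from each checkpoint to the next.

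For a sufficiently stable learner, that cost is of lower order.

**Proposition 2 (First-order efficiency).** *Fix $\alpha$ and let $S=[N]$. Consider a sequence of problems and freezing lags with $m/\sqrt n\to\infty$, $\nu_m=o(n^{-1/2})$ and $\sum_{k=m+1}^N\nu_k/k^2=o(1/n)$. Then*
$$\sqrt n\,\mathrm{Err}\to\sqrt{2\alpha(1-\alpha)/\pi}.$$

The same limit would result from calibrating the final model on $n$ additional observations.

**Remark 1.** The proof of Theorem 2(a), with $\nu\equiv1$, gives $\mathbb E|P(\mathcal C_n)-(1-\alpha)|\le6/\sqrt m$. Freezing therefore yields a training-conditional guarantee at the nominal level without any stability.

### 3.2 The minimax error for every schedule

Call a method *$S$-based* if it decides whether to include $z$ from the values $s^{(l)}(z)$ and $s^{(l)}(Z_j)$, for $l\in S$ and $j\in[n]$, and from independent randomness. It may know $\nu$, it may use in-sample scores, and it need not have any coverage guarantee. Define
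$$\mathcal R(\nu,S)=\Bigg(\frac1M+\sum_{k\le M:\ k\nu_{k^+}>1}\frac{\nu_{k^+}}{k^2}\Bigg)^{1/2}.$$

**Theorem 3 (Minimax error).** *For every $n$, profile $\nu$ and schedule $S$,*
$$\frac\alpha{100}\,\mathcal R(\nu,S)\ \le\ \inf_{S\text{-based methods}}\ \sup\ \mathrm{Err}\ \le\ 13\,\mathcal R(\nu,S),$$
*where the supremum is over all distributions and learners satisfying Assumption 1. The upper bound holds for search-CP with $m=\max\{k\le M:k\nu_{k^+}\le1\}$.*

In particular, requiring coverage $1-\alpha$ for all learners and all exchangeable data costs only a constant factor in accuracy.

### 3.3 The number of checkpoints

We now optimize the schedule for the profiles
$$\nu_k=\min\{1,\varepsilon k^\beta\},\qquad 0<\varepsilon\le1,\quad0<\beta<1.\tag{3}$$
The value $\beta=1/2$ describes a model that moves like a random walk.

**Theorem 4 (The best error from $L$ checkpoints).** *Under (3), for every $L\ge1$,*
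$$\min_{|S|\le L}\mathcal R(\nu,S)\asymp N^{-1/2}+\varepsilon^{\gamma_L},\qquad\gamma_L=\frac{1-\beta^L}{1+\beta-2\beta^{L+1}},$$
*with implied constants depending only on $\beta$. Moreover, search-CP with a geometric schedule and $m=1$, which uses no knowledge of $\varepsilon$ or $\beta$, satisfies*
$$\mathrm{Err}\le2M^{-1/2}+C_\beta\,\varepsilon^{1/(1+\beta)}.\tag{4}$$

The exponents increase from $\gamma_1=1/(1+2\beta)$ to $\gamma_\infty=1/(1+\beta)$, and $\gamma_\infty-\gamma_L\asymp\beta^L$. Suppose that $\varepsilon=n^{-a}$ with $0<a\le(1+\beta)/2$. Then $L$ checkpoints come within a constant factor of all $N$ exactly when $\beta^L\log n$ stays bounded, that is, when
$$L\ge\frac{\log\log n}{\log(1/\beta)}-O(1).$$
For larger $a$, a bounded number of checkpoints attains the rate $n^{-1/2}$.

Comparison rules cannot make these gains.

**Proposition 3 (Comparison rules are no better than one checkpoint).** *Under (3), every comparison rule has worst-case error at least $c\,\alpha\,(N^{-1/2}+\varepsilon^{\gamma_1})$, for a universal constant $c>0$.*

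For $\beta=1/2$, the results can be summarized as follows. The error column omits the common term $n^{-1/2}$.

| Method | Checkpoints | Coverage | Order of worst-case error |
|---|---|---|---|
| Rolling-CP, any burn-in | up to $n$ | $1-2\alpha$ | at least $\varepsilon^{1/2}$ |
| Split-CP, best split | $1$ | $1-\alpha$ | $\varepsilon^{1/2}$ |
| Search-CP | $2$ | $1-\alpha$ | $\varepsilon^{3/5}$ |
| Search-CP | $\log_2\log n$ | $1-\alpha$ | $\varepsilon^{2/3}$ |

### 3.4 An illustration: least squares

Consider the model used in the first experiment of Cheng et al. Let $X\sim\mathsf N(0,I_d)$ and $Y=X^\top\theta+\sigma\xi$, with independent standard normal $\xi$. We use the residual score of the least-squares fit $\hat\theta_i$ to the first $i$ points.

Each oracle set is a centered slab of fixed width in the standard Gaussian vector $(X,\xi)$, with unit normal $w_i\propto(\theta-\hat\theta_i,\sigma)$. Rotating a slab through an angle $\varphi$ moves at most two arcs on each circle about the origin in the plane of rotation. Two oracle sets therefore differ in probability by at most
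$$2\varphi/\pi\le\|w_i-w_j\|\le\|\hat\theta_i-\hat\theta_j\|/\sigma.$$
For $d+2\le i\le j$, Gauss–Markov orthogonality and the mean of the inverse Wishart distribution give
$$\mathbb E\|\hat\theta_i-\hat\theta_j\|^2=\sigma^2d\Big(\frac1{i-d-1}-\frac1{j-d-1}\Big).$$
Hence Assumption 1 holds with $\nu_k=\min\{1,\sqrt{dk}/(n-k-d)_+\}$.

If $d\le n/4$, then $\nu_k\le2\sqrt{dk}/n$ for $k\le n/4$. Applying (4) to a geometric schedule on those lags yields
$$\mathrm{Err}=O\big(n^{-1/2}+d^{1/3}n^{-2/3}\big).$$
The minimax rate for one checkpoint under the same profile is $d^{1/4}n^{-1/2}$. If $d=o(\sqrt n)$, Proposition 2 applies with $m/\sqrt n\to\infty$ sufficiently slowly.

## 4 Discussion

Searching through the rolling comparisons gives an exact conformal rank, and it extracts from any set of checkpoints all the accuracy that their scores allow, up to constants. The results here are theoretical, and we have not studied the method numerically.

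Several questions remain. Our lower bound concerns fixed schedules and methods that see score values only. A method could also choose its checkpoints adaptively, or exploit the structure of a particular learner. We count the checkpoints used, which may exceed the number held in memory at one time. Finally, Theorem 1 concerns one test point at a fixed time. We do not know the joint behavior of the search ranks across times or test points, which would matter for multiple testing.

## References

- A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic (2023). Prediction-powered inference. *Science* 382.
- R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.
- M. Bashari, R. M. Lotan, Y. Lee, E. Dobriban and Y. Romano (2025). Synthetic-powered predictive inference. arXiv:2505.13432.
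- C. Cheng, R. Liang and R. F. Barber (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.
- D. A. S. Fraser (1951). Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.
- M. Gasparin (2026). Jackknife+: new insights, extensions and merging. arXiv:2612.13491.
- I. Gibbs and E. J. Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- M. B. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- D. E. Knuth (1998). *The Art of Computer Programming*, Vol. 3, 2nd ed. Addison-Wesley.
- J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani and L. Wasserman (2018). Distribution-free predictive inference for regression. *J. Amer. Statist. Assoc.* 113.
- J. Liang, Z. Ren and Y. Chen (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.
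- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Ann. Statist.* 44.
- K. E. Scharfstein and A. K. Kuchibhotla (2026). Time-uniform conformal and PAC prediction. arXiv:2602.06297.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- J. W. Tukey (1947). Non-parametric estimation II. *Ann. Math. Statist.* 18.
- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- R. Wang (2024). Testing with p\*-values: between p-values, mid p-values, and e-values. *Bernoulli* 30.

## A Proof for Section 2

### A.1 Proof of Proposition 1

Let $h_n(u)$ be the mean of $\phi_n$ when its arguments are i.i.d. $\mathsf{Bernoulli}(1-u)$. For the fixed score, $h_n(z)$ is the probability of excluding $z$. The hypothesis gives $\int_0^\alpha(1-h_n)\to0$, so there are $u_n\le\alpha$ with $u_n\to\alpha$ and $h_n(u_n)\to1$.

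We now randomize the reflection example of Cheng et al. (2026, Proposition 1). Let $\psi(z)=2u_n-z$ on $[0,2u_n]$, and $\psi(z)=z$ elsewhere. Choose each $s_i(z)$ to be $-z$ or $-\psi(z)$ by an independent fair coin.

The map $\psi$ preserves the uniform law. Hence, for each $z\le2u_n$, the bits $a_i(z)$ are i.i.d. with mean $1-(z+\psi(z))/2=1-u_n$. The miscoverage averaged over the coins is thus at least $2u_nh_n(u_n)$, which tends to $2\alpha$. Some outcome of the coins has miscoverage at least this average. ∎

## B Proofs for Section 3

Write $Pf=\int f\,dP$ and $\hat P_kf=k^{-1}\sum_{j\le k}f(W_j)$. We begin with a variance identity.

**Lemma 2.** *For $l\le k\le M$, let $h_k$ be a bounded function determined by $W_{k+1},\dots,W_N$, with $Ph_k=0$. Put $H_k=h_l+\dots+h_k$. Then*
$$\mathbb E\Big(\sum_{k=l}^M\hat P_kh_k\Big)^2=\sum_{k=l}^{M-1}\frac{\mathbb E\,PH_k^2}{k(k+1)}+\frac{\mathbb E\,PH_M^2}M.$$

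**Proof.** Let $j\le k$. Given $W_{j+1},\dots,W_N$, the functions $h_j$ and $h_k$ are fixed, and $W_1,\dots,W_j$ are i.i.d. from $P$. Hence $\mathbb E[\hat P_jh_j\cdot\hat P_kh_k]=\mathbb E\,P(h_jh_k)/k$. The left side of the identity therefore equals $\sum_kk^{-1}\mathbb E\,P(H_k^2-H_{k-1}^2)$, with $H_{l-1}=0$. Summation by parts completes the proof. ∎

### B.1 Proof of Theorem 2

**Step 1: running the search forward in time.** For $k\in[M]$, order $W_1,\dots,W_k$ by the score used at lag $k$. There are almost surely no ties. Let $r^{(k)}$ be the rank of $W_k$ from the top, and define
$$K_M=\lfloor\alpha M\rfloor,\qquad K_{k-1}=K_k-\mathbf 1\{r^{(k)}\le K_k\}.$$
Then $0\le K_k\le k$. By part 3 of Lemma 1, applied repeatedly, the test point is excluded exactly when $K_1=1$.

Let $T_k\subseteq[k]$ index the $K_k$ highest points in this ordering. Let $f_k$ be the indicator of the complement of $O_{(k\vee m)^+}$, and put $F_k=\{j\le k:f_k(W_j)=1\}$. Both sets are upper level sets of the same score, so one contains the other. Define
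$$D_k=\frac{|T_k|-|F_k|}k,\qquad\text{so that}\qquad|D_k|=\frac{|T_k\triangle F_k|}k.$$

Let $\mathcal G_k$ be generated by $W_{k+1},\dots,W_N$ and the unordered collection $W_1,\dots,W_k$. These $\sigma$-fields increase as $k$ decreases, and $K_k$ and $D_k$ are $\mathcal G_k$-measurable. Given $\mathcal G_k$, the order of $W_1,\dots,W_k$ is uniform.

For $2\le k\le m$ the score does not change, so $T_{k-1}=T_k\setminus\{k\}$. The test point is thus excluded exactly when $1\in T_m$. Conditioning on $\mathcal G_m$ and then using Assumption 1, we obtain
$$\mathbb P(W_1\in\mathcal C_n\triangle O_{m^+})=\mathbb E|D_m|,\qquad\big|\mathrm{Err}-\mathbb E|D_m|\big|\le\nu_{m^+}.\tag{5}$$

**Step 2: a decomposition of $D_k$.** For $k\ge2$, put
$$\zeta_k=\mathbf 1\{k\in T_k\}-\mathbf 1\{k\in F_k\},\qquad\eta_k=\frac{D_k-\zeta_k}{k-1}.$$
We have $\mathbb E[\zeta_k\mid\mathcal G_k]=D_k$ and $\mathbb E[\zeta_k^2\mid\mathcal G_k]=|D_k|$. Since $\eta_k$ is $\mathcal G_{k-1}$-measurable, the $\eta_k$ are martingale differences, and
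$$\mathbb E\eta_k^2\le\mathbb E|D_k|/(k-1)^2.\tag{6}$$

Set $f_{M+1}\equiv\alpha$ and $g_k=f_{k+1}-f_k$. Then $Pg_k=0$, and $g_k$ is determined by $W_{k+1},\dots,W_N$. The definitions give $(k-1)D_{k-1}=kD_k-\zeta_k+\sum_{j<k}g_{k-1}(W_j)$, which is
$$D_{k-1}=D_k+\eta_k+\hat P_{k-1}g_{k-1}.\tag{7}$$
Summing, for every $l\in[M]$,
$$D_l=\Big(\frac{K_M}M-\alpha\Big)+\sum_{k=l}^M\hat P_kg_k+\sum_{k=l+1}^M\eta_k.\tag{8}$$

**Step 3: part (a).** Let $l\ge m$, and apply Lemma 2 with $h_k=g_k$, so that $H_k=f_{k+1}-f_l$. We have $\mathbb E\,PH_k^2\le\nu_{(k+1)^+}$ for $k<M$, and $PH_M^2=\alpha(1-\alpha)$. The first sum in (8) therefore has second moment at most $V$.

Put $x=\max_{m\le l\le M}\mathbb E|D_l|$. By (6), the second sum has second moment at most $x\sum_{j\ge m}j^{-2}\le2x/m$. Hence
$$x\le\frac1M+\sqrt V+\sqrt{\frac{2x}m}\le\frac2m+\sqrt V+\frac x2.$$
So $x\le2\sqrt V+4/m$, and (5) proves part (a).

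**Step 4: part (b).** Observe that $(k-1)(D_k+\eta_k)=|T_k\setminus\{k\}|-|F_k\setminus\{k\}|$. By nestedness, this is zero or has the sign of $D_k$. Hence $\mathbb E|D_k+\eta_k|=\mathbb E|D_k|$, and (7) yields
$$\mathbb E|D_1|\le\mathbb E|D_M|+\sum_{k<M}\mathbb E|\hat P_kg_k|.$$
Here $\mathbb E|D_M|\le1/M+1/(2\sqrt M)\le2/\sqrt M$.

For $m=1$ and $k<M$, the function $g_k$ vanishes unless $k=k_j$ for some $j<L$. In that case $\mathbb E\,P|g_k|=\mathbb E\,Pg_k^2\le\nu_{k_{j+1}}$. The triangle inequality bounds $\mathbb E|\hat P_kg_k|$ by $\nu_{k_{j+1}}$, and the variance bounds it by $\sqrt{\nu_{k_{j+1}}/k_j}$. Now apply (5). ∎

### B.2 Proof of Proposition 2

In Step 3 above we now have $x=O(n^{-1/2})$, so the martingale sum in (8), with $l=m$, has second moment at most $2x/m=o(1/n)$. By (5),
$$\mathrm{Err}=\mathbb E|A|+o(n^{-1/2}),\qquad\text{where}\quad A=\sum_{k=m}^N\hat P_kg_k.$$

Fix $\delta\in(0,1/2)$ and put $l=m\vee\lceil(1-\delta)N\rceil$. Then $\nu_l\to0$. This is assumed when $l=m$, and otherwise it follows from $\delta\nu_l/N\le\sum_{k=l}^N\nu_k/k^2=o(1/n)$.

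Apply Lemma 2 over $m\le k\le N$ to $h_k=g_k+\mathbf 1\{k=l\}(f_l-\alpha)$. The partial sums are $H_k=f_{k+1}-f_m$ for $k<l$. They satisfy $|H_k|\le2$ for all $k$, and $H_N=f_l-f_m$. Therefore
$$\mathbb E\big(A+\hat P_lf_l-\alpha\big)^2\le o(1/n)+4\Big(\frac1l-\frac1N\Big)+\frac{\nu_l}N\le\frac{8\delta+o(1)}N.$$
Finally, $l\hat P_lf_l\sim\mathsf{Binomial}(l,\alpha)$, so $\sqrt l\,\mathbb E|\hat P_lf_l-\alpha|\to\sqrt{2\alpha(1-\alpha)/\pi}$. Let $n\to\infty$ and then $\delta\to0$. ∎

### B.3 Proof of Theorem 3

Write $\mathcal R=\mathcal R(\nu,S)$, and let $m$ be as in the theorem. Since $k\nu_{k^+}$ is nondecreasing, the sum defining $\mathcal R$ runs over $m<k\le M$. We will use the inequality
$$\frac1M+\sum_{j\le k\le M}\frac1{k^2}\ge\frac1j\qquad\text{for all integers }j\ge1.\tag{9}$$

**Upper bound.** We have $V\le2\mathcal R^2$ and $\nu_{m^+}\le1/m$. Also $\nu_{k^+}>1/(m+1)$ for $m<k\le M$, so (9) gives $\mathcal R\ge1/(m+1)\ge1/(2m)$. Theorem 2(a) now yields $\mathrm{Err}\le(10+2\sqrt2)\mathcal R\le13\mathcal R$.

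**Lower bound.** We use Le Cam's two-point method, with the inequalities $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Chapter 2). The learner will raise the scores of small groups of points over time. The mass of each group can be estimated only from the observations that arrive afterward.

*The two distributions.* Put $v_k=0$ for $k\le m$, $v_k=\nu_{k^+}$ for $m<k\le M$, and $v_{M+1}=v_M+1$. With $c=\alpha/4$, define for $2\le k\le M+1$
$$w_k=c(v_k-v_{k-1}),\qquad\rho^2=\sum_k\frac{w_k}k,\qquad\lambda_k=\frac{\sqrt c}{k\rho}.$$
Then $\sum_kw_k\le\alpha/2$, and summation by parts gives
$$\rho^2=c\sum_{k\le M}\frac{v_k}{k(k+1)}+\frac{c\,v_{M+1}}{M+1}\ge\frac c2\,\mathcal R^2.$$
Since $v_{m+1}\ge1/(m+1)$, we also have $\rho^2\ge w_{m+1}/(m+1)\ge c/(m+1)^2$. Thus $\lambda_k\le1$ whenever $w_k>0$.

Let $z=(u,t)\in[0,1]\times[M+1]$. Under $P_\theta$, for $\theta\in\{0,1\}$, let $u$ be uniform and independent of $t$, with
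$$P_\theta(t=k)=w_k(1+\theta\lambda_k)\qquad\text{for }k\ge2.$$
Then $p_\theta:=P_\theta(t\ge2)\le\alpha$, and $p_1-p_0=\sqrt c\,\rho$.

*The learner.* Let $k^-$ be the largest element of $S\cup\{1\}$ that is at most $k$, and set
$$s^{(k)}(u,t)=u+\mathbf 1\big\{t>k^-,\ (u,t)\notin\{W_{k+1},\dots,W_N\}\big\}.$$
Up to null sets,
$$O_k=\Big\{t\le k^-,\ u\le\frac{1-\alpha}{P_\theta(t\le k^-)}\Big\}.$$
For $l\le k$, the threshold on $u$ is at least as large in $O_l$ as in $O_k$, and the two sets have equal mass. Therefore
$$P_\theta(O_k\triangle O_l)=2P_\theta(O_k\setminus O_l)\le2P_\theta(2\le t\le k^-)\le4c\,v_{k^-}\le\nu_k.$$
So Assumption 1 holds for both values of $\theta$.

*The information available.* Write $W_j=(u_j,t_j)$. For $l\in S$, almost surely
$$s^{(l)}(W_j)=u_j+\mathbf 1\{t_j>l\ge j\}.$$
The training scores are thus functions of the independent pairs $(u_j,\,t_j\mathbf 1\{t_j>j\})$. For the $j$-th pair, the $\chi^2$-divergence of its law under $\theta=1$ from its law under $\theta=0$ is
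$$\sum_{k>j}w_k\lambda_k^2+\frac{\big(\sum_{k>j}w_k\lambda_k\big)^2}{1-\sum_{k>j}w_k}\le2\sum_{k>j}w_k\lambda_k^2,$$
by Cauchy–Schwarz. The total KL divergence is at most $2\sum_kkw_k\lambda_k^2=2c$. Hence the total variation distance is at most $\sqrt c<1/2$.

*Conclusion.* The final oracle set is $\{t=1,\ u\le\tau_\theta\}$, where $\tau_\theta=(1-\alpha)/(1-p_\theta)$. In particular, $\tau_1-\tau_0\ge(1-\alpha)\sqrt c\,\rho$.

A candidate $(u,1)$ with $\tau_0<u<\tau_1$ has the same scores under both distributions, but belongs to only one of the two oracle sets. The two error probabilities at this candidate therefore sum to at least $1/2$. Such candidates have density at least $1-\alpha$ under either law. Integrating,
$$\max_\theta\mathrm{Err}_\theta\ge\frac{(1-\alpha)^2}4\sqrt c\,\rho\ge\frac\alpha{64\sqrt2}\,\mathcal R\ge\frac\alpha{100}\,\mathcal R.\qquad∎$$

### B.4 Proof of Theorem 4

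Put $\Sigma_j=1+\beta+\dots+\beta^{j-1}$. Then $\gamma_j=\Sigma_j/(1+2\beta\Sigma_j)$, which is increasing in $j$ and at most $1$.

**Lower bound.** Let $S=\{k_1<\dots<k_J\}$ with $J\le L$, and put $\Delta=\mathcal R(\nu,S)$. Clearly $\Delta\ge N^{-1/2}$. We show that $\Delta\ge\varepsilon^{\gamma_L}/4$, and may assume $\Delta<1/2$.

Fix $j\le M$, and let $v=\nu_{j^+}$ and $j'=\max\{j,\lfloor1/v\rfloor+1\}\le\max\{j,2/v\}$. Every $k\in[j',M]$ has $k\nu_{k^+}>1$, so (9) gives $\Delta^2\ge v/j'$. It follows that $\nu_{j^+}\le\max\{j\Delta^2,2\Delta\}$.

Set $k_0=0$ and $y_i=\max\{k_i\Delta^2,\Delta\}$. Taking $j=k_i+1$ gives
$$\nu_{k_{i+1}}\le2y_i,\qquad0\le i<J.\tag{10}$$
We have $y_0=\Delta<1/2$ and $y_J\ge M\Delta^2\ge1$. Let $b$ be the first index with $y_b\ge1/2$, and let $a$ be the last index before $b$ with $y_a=\Delta$.

For $a\le i<b$, we have $\nu_{k_{i+1}}<1$ and $y_{i+1}=k_{i+1}\Delta^2$. Thus (10) reads
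$$y_i\ge\tfrac12\,\varepsilon\Delta^{-2\beta}\,y_{i+1}^\beta.$$
Iterating $r=b-a\le L$ times gives $\Delta\ge\frac12(\varepsilon\Delta^{-2\beta}/2)^{\Sigma_r}$. Rearranging, $\Delta\ge\frac12(\varepsilon/2)^{\gamma_r}\ge\varepsilon^{\gamma_L}/4$.

**Upper bound.** Now put $\Delta=\max\{N^{-1/2},\varepsilon^{\gamma_L}\}\le1$. Let $S=\{l_1,\dots,l_L\}$, where
$$l_1=\lceil\Delta^{-2}\rceil\le N,\qquad l_{j+1}=\min\Big\{l_j,\ \big\lceil2^{L-j}\varepsilon l_j^\beta\Delta^{-2}\big\rceil\Big\}.$$
If $l_{j+1}<l_j$, the lags in $(l_{j+1},l_j]$ contribute at most $\varepsilon l_j^\beta/l_{j+1}\le2^{j-L}\Delta^2$ to $\mathcal R^2$. With $v=\nu_{l_L}$, the lags $k\le l_L$ contribute at most $\sum_{k>1/v}v/k^2\le2v^2$. Hence
$$\mathcal R^2\le2\Delta^2+2v^2.$$

It remains to bound $v$. Put $x_j=\varepsilon l_j^\beta$, so that $v\le x_j$ for all $j$. If $2^{L-j}x_j\Delta^{-2}<1$ for some $j<L$, then $v\le\Delta^2\le\Delta$. Otherwise each ceiling at most doubles its argument. With $\kappa=\varepsilon\Delta^{-2\beta}$, we then have
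$$x_1\le2^\beta\kappa,\qquad x_{j+1}\le\kappa\big(2^{L-j+1}x_j\big)^\beta.$$
Since $\sum_{i\ge0}(i+1)\beta^i=(1-\beta)^{-2}$, iteration gives $x_L\le2^{(1-\beta)^{-2}}\kappa^{\Sigma_L}$. Finally, $\kappa^{\Sigma_L}\le\Delta$ because $\Delta\ge\varepsilon^{\gamma_L}$. So $\mathcal R\le C_\beta\Delta$.

**Geometric schedules.** Here $k_1=1$ and $2^{j-2}<k_j\le2^{j-1}$. Up to a universal factor, the sum in Theorem 2(b) is at most
$$\sum_{j\ge1}\min\big\{\varepsilon2^{j\beta},\ \sqrt\varepsilon\,2^{-j(1-\beta)/2}\big\}.$$
Splitting at $2^j=\varepsilon^{-1/(1+\beta)}$ leaves two geometric series, each at most $C_\beta\varepsilon^{1/(1+\beta)}$. Since $\nu_{k_1}=\varepsilon\le\varepsilon^{1/(1+\beta)}$, this proves (4). Only the lags $k\le M$ were used. ∎

### B.5 Proof of Proposition 3

Comparison rules are $[N]$-based, so Theorem 3 gives the lower bound $\alpha N^{-1/2}/100$. Let $k=\max\{2,\lceil\varepsilon^{-2\gamma_1}\rceil\}$. If $k>N$, then $\varepsilon^{\gamma_1}\le N^{-1/2}$ and we are done. Otherwise put
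$$h=\frac\alpha4\min\{\nu_k,k^{-1/2}\}\ge\frac\alpha{4\sqrt2}\,\varepsilon^{\gamma_1}.$$

Let $P=\mathsf{Unif}(0,1)$. Let $\psi$ reflect $I=[\alpha-h,\alpha+h]$ about $\alpha$ and fix all other points. One learner always uses the score $-z$. A second learner uses $-z$ at lags at least $k$, and $-\psi(z)$ at smaller lags. Both satisfy Assumption 1, since $2h\le\nu_k$. Their final oracle sets disagree almost everywhere on $I$.

For $z\in I$, the bits $a_i(z)$ are independent under either learner. At most $k$ of them have different laws, namely $\mathsf{Bernoulli}(1-z)$ and $\mathsf{Bernoulli}(1-\psi(z))$. Since $z(1-z)\ge\alpha/4$ on $I$, the total KL divergence is at most $16kh^2/\alpha\le\alpha$. The total variation distance is therefore at most $1/2$.

The two error probabilities at $z$ thus sum to at least $1/2$. Integrating over $I$ shows that one of the two learners has $\mathrm{Err}\ge h/2$. ∎
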